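\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mthm}{Main result}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fH}{\mathfrak{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title[Controllability of compact ensembles for the NLS]{Controllability of compact ensembles for the nonlinear Schr\"odinger equation via a low-dimensional source term}
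\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Schr\"odinger equation in $H^s(\T^d)$, $s>d/2$, with an additive source and a nonlinearity $f(|u|^2)u$, where $f$ is a nonconstant real polynomial. We prove that one real control, multiplying an explicit trigonometric polynomial with $d+1$ modes, steers all the states of a compact set at once. In any prescribed time, the map from initial to final states can be made uniformly close on this set to any given continuous map. At finitely many points the two maps can also be made equal in a given finite-dimensional projection. Fewer modes do not suffice. For sources built from trigonometric polynomials, one of which has no zeros, we give a necessary and sufficient algebraic condition for this property. We also show that the property fails on every bounded weakly closed set which is not compact.
\end{abstract}
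\maketitle

\section{Introduction}

Geometric control theory explains how a nonlinearity spreads the action of a few controls over infinitely many degrees of freedom. Agrachev and Sarychev \cite{AS06} applied this idea to the equations of fluid motion, and Sarychev \cite{Sar} carried it over to the defocusing cubic Schr\"odinger equation on $\T^d$. According to the main theorem of \cite{Sar}, complex controls acting on $2^d$ Fourier modes give approximate controllability in $H^s$, $s>d/2$, and controllability in finite-dimensional projections.

This paper deals with the nonlinear Schr\"odinger equation (NLS)
\begin{equation}\label{nls}
i\partial_tu+\Delta u=f(|u|^2)u+V(t,x),\qquad x\in\T^d=(\R/2\pi\Z)^d,\quad d\ge1 .
\end{equation}
Here $f$ is a real polynomial of degree $m\ge1$, whose leading coefficient $\kappa$ may have either sign. The equation of \cite{Sar} is the complex conjugate of the case $f(r)=r$. The source is
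\begin{equation}\label{source}
V(t,x)=\sum_{j=1}^{\nu}v_j(t)\phi_j(x),
\end{equation}
with fixed {\it profiles} $\phi_j\in C^\infty(\T^d,\C)$ and {\it real} piecewise constant controls $v_j$. A complex control corresponds to a pair of profiles $\phi,i\phi$.

In \cite{Sar}, and in the later results on additive control of the NLS recalled in Section~\ref{outline}, the control is designed for one initial state. Our setting differs in that {\it one and the same control has to serve a whole set of initial states}, each with its own target. We study three problems:
\begin{enumerate}
\item steering the points $u$ of a compact set $X\subset H^s$ uniformly close to targets $F(u)$ which depend continuously on $u$;
\item reaching, in addition, finitely many of these targets exactly in a finite-dimensional projection;
\item deciding whether the compactness of $X$ can be dropped.
\end{enumerate}
When $X$ is a single point, the first two problems reduce to those solved in \cite{Sar}. When $F$ is constant, the first one asks for an open-loop control which reaches a neighbourhood of the target without knowing which point of $X$ is the initial state.

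The first main result solves problems (1) and (2) in any time, provided that one profile has no zeros and a saturation condition holds. Although the flow of \eqref{nls} is injective and symplectic, nothing except continuity is required of $F$. The hypotheses can be met with one real control and $d+1$ modes, and both numbers are minimal. The second main result answers problem (3) in the negative for bounded weakly closed sets.

\section{The NLS on $\T^d$; setting of the problem and main results}

\subsection{Controllability of ensembles: definitions}

Integrals over the torus are taken with respect to the normalized Lebesgue measure. We write $e_k=e^{ik\cdot x}$, $u=\sum u_ke_k$ and $\langle k\rangle=(1+|k|^2)^{1/2}$. The state space is $H=H^s(\T^d)$ for a fixed real $s>d/2$, with
$\|u\|^2=\sum\langle k\rangle^{2s}|u_k|^2$. The $L^2$-norm is denoted by $\|\cdot\|_0$.

\subsubsection{End-point maps}
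A {\it control of duration} $T$ is a piecewise constant function $v:[0,T]\to\R^\nu$. Its {\it end-point map} $E_v$ sends $u(0)$ to $u(T)$, where $u$ is the mild solution of \eqref{nls}--\eqref{source}. The domain $\dom E_v$ consists of those initial states for which the solution exists on $[0,T]$. Global well-posedness is not assumed.

\subsubsection{Ensemble controllability}
We call the equation {\it ensemble controllable in time $T$} if the following holds. Let $X\subset H$ be compact, $F:X\to H$ continuous, $X_0\subset X$ finite, $\Pi$ a bounded linear projection of finite rank in $H$, and $\eps>0$. Then there is a control $v$ of duration $T$ such that $X\subset\dom E_v$ and
\begin{equation}\label{goal}
\sup_{u\in X}\|E_v(u)-F(u)\|<\eps,\qquad \Pi E_v(u)=\Pi F(u)\quad\text{for all }u\in X_0 .
\end{equation}

\subsubsection{Saturating families}
Let $\cS$ be the smallest complex subspace of $C^\infty(\T^d)$ which contains $\phi_1,\dots,\phi_\nu$ and is stable under the operations
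$$
\eta\mapsto\Delta\eta,\qquad(\eta_1,\eta_2,\eta_3)\mapsto\eta_1\bar\eta_2\eta_3 .
$$
The family of profiles is {\it saturating} if $\cS$ is dense in $H$.

\subsection{Main results}

\begin{mthm}[criterion for ensemble controllability]\label{main1}
Let $d\ge1$, $s>d/2$, and let $f$ be a nonconstant real polynomial.

i) If the profiles form a saturating family and $\phi_1$ has no zeros, then the equation \eqref{nls}--\eqref{source} is ensemble controllable in every time $T>0$.

ii) If the profiles are trigonometric polynomials and do not form a saturating family, then all trajectories issued from $0$ stay in one proper closed subspace of $H$.
\end{mthm}

Thus, for trigonometric profiles one of which has no zeros, approximate controllability from the single state $0$ already implies ensemble controllability in every time.

\begin{corollary}[minimal sources]\label{minimal}
Let $d,s,f$ be as above and $T>0$.

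i) The equation is ensemble controllable in time $T$ by one real control, with
\begin{equation}\label{onecontrol}
V(t,x)=v(t)\Bigl(d+1+\sum_{j=1}^de^{i(x_1+\dots+x_j)}\Bigr).
\end{equation}

ii) Let $\cK\subset\Z^d$ be finite and nonempty. The source $\sum_{k\in\cK}v_k(t)e_k$, with real or with complex controls, gives ensemble controllability in time $T$ if and only if $\cK-\cK$ generates the group $\Z^d$.

iii) If the profiles involve at most $d$ Fourier modes altogether, then the equation is not approximately controllable from $0$.
\end{corollary}

\begin{mthm}[noncompact ensembles cannot be contracted]\label{main2}
Let $d,s,f$ be as above and $V\in L^1([0,T],H)$. Let $u\in C([0,T],H)$ solve \eqref{nls}, and let $u_n^0\to u(0)$ weakly in $H$. Then for large $n$ the solution $u_n$ with initial state $u^0_n$ and the same source exists on $[0,T]$, and
\begin{equation}\label{isom}
\|u_n(T)-u(T)\|-\|u_n^0-u(0)\|\to0 .
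\end{equation}
Consequently, for each bounded, weakly closed, noncompact set $X\subset H$ there is $r>0$ such that no such source, in any time, steers all of $X$ into a set of diameter less than $r$.
\end{mthm}

\section{Outline of the method: Lie extensions, accelerated dispersion, storage in high modes. Related work}\label{outline}

We keep track of the {\it maps} which can be approximated by end-point maps on compact sets, and of the time which this takes. The proof of Main result~\ref{main1} has four stages.

First we use Lie extensions. Expanding the nonlinearity around a large function of constant modulus, we retain the linear and quadratic terms along with the constant one. Their brackets generate the nonlinearity itself, with both signs. So the nonlinearity can be cancelled, and then the Laplacian produces new directions of control. This is why a single profile may suffice.

The maps obtained in negligible time at the first stage act pointwise in $x$. To couple different points we need dispersion, and the group $e^{it\Delta}$ needs time $2\pi$ to complete a period. At the second stage we speed this group up, modulo a change of variable, by means of a strong and rapidly travelling potential. The mechanism is akin to the change of effective mass in a periodic medium. The main analytic point is an $H^s$-bound which is uniform in the strength of the potential (Lemma~\ref{bound}).

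At the third stage we average a pointwise vector field over one accelerated period. This isolates a single mode. Further brackets give all Hamiltonians which depend on finitely many modes.

At the last stage we pass from Hamiltonian flows to arbitrary continuous maps. On a compact set the distant modes are almost empty. One flow records the low modes in the moduli of several distant modes, as in von Neumann's model of a measurement. A second flow displaces the low modes according to this record and leaves the moduli unchanged.

We end the Section with the earlier work which is closest to ours or from which we borrow.
\begin{itemize}
\item {\it Finite-dimensional additive control of the NLS.} Buffe, Duca and Parada \cite{BDP} extended the approximate controllability of \cite{Sar} to compact manifolds and power nonlinearities, in small time. Their complex controls multiply the constant function and the coordinates of an embedding. For the damped cubic equation on $\T^3$, Liu, Lu and Shi \cite{LLS} characterized saturating sets of modes by the lattice of differences and exhibited three saturating profiles; see \cite{CXZ} for dimension one. So the arithmetic condition of Corollary~\ref{minimal}~ii) is not new. These papers cover geometries or regularities which we do not treat, but they do not steer ensembles.
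\item {\it Extension techniques.} Closed convex cones of extensions go back to Jurdjevic and Kupka \cite{JK}. Large translations on short time intervals are used for PDE in \cite{GHM,Ner21}. The calculus of approximately reachable maps follows Beauchard and Pozzoli \cite{BP24,BP26}.
\item {\it Other kinds of control.} Conjugation by large phases and the unitary action of diffeomorphisms are the tools of \cite{DN,BP24,Ner26} for bilinear controls. Small-time global controllability of the cubic NLS by a localized internal control is proved in \cite{NX}.
\item {\it Ensembles in finite dimension.} Finite and continual ensembles of points are studied in \cite{AS20}. Hamiltonian diffeomorphisms are approximated by shears in \cite{BT} and by controlled mechanical flows in \cite{KPS}.
\item {\it Obstructions.} Main result~\ref{main2} resembles the non-squeezing theorem of Kuksin \cite{Kuk}, although its proof is not symplectic. It rests on the fact that the conjugate-linear part of the equation for a difference of solutions has a compact effect. This fact is also exploited in \cite{LLS}.
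\end{itemize}

\section{Preliminaries on flows and their approximation}

The space $H$ embeds in $L^\infty$ and satisfies the product estimate (see \cite{Tao})
\begin{equation}\label{tame}
\|gh\|\le C\bigl(\|g\|\,\|h\|_{L^\infty}+\|g\|_{L^\infty}\|h\|\bigr).
\end{equation}
We regard $H$ as a real Hilbert space. Let $\cV$ be the space of smooth vector fields $Y:H\to H$ which are bounded on bounded sets together with each of their derivatives. Convergence in $\cV$ means uniform convergence on bounded sets. The Lie bracket is $[Y_1,Y_2]=Y_2'Y_1-Y_1'Y_2$. Elements of $H$ are identified with constant fields.

By \eqref{tame} the field $N(u)=-if(|u|^2)u$ lies in $\cV$, and \eqref{nls} reads $\dot u=i\Delta u+N(u)-iV$. Put $U_t=e^{it\Delta}$. For $\sigma\ge0$ and $Y\in\cV$, let $\Phi^{\sigma,Y}_t$ be the local flow of $\dot u=i\sigma\Delta u+Y(u)$, understood in the sense
\begin{equation}\label{duhamel}
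u(t)=U_{\sigma t}u(0)+\int_0^tU_{\sigma(t-\tau)}Y(u(\tau))\,d\tau .
\end{equation}
The contraction principle and the Gronwall inequality give the usual local theory. Solutions are unique and can be continued as long as they stay bounded. The map $(t,u)\mapsto\Phi_t^{\sigma,Y}(u)$ is continuous on its domain, which is open. The same holds with a source in $L^1([0,T],H)$, and the solution is then jointly continuous in the initial state and the source.

We say that partially defined maps $F_n$ {\it converge compactly} to $F$ if every compact subset of $\dom F$ lies in $\dom F_n$ for large $n$, and $F_n\to F$ uniformly on it.

\begin{proposition}[continuity with respect to the equation]\label{cont}
If $\sigma_n\to\sigma$ and $Y_n\to Y$ in $\cV$, then $\Phi_t^{\sigma_n,Y_n}$ converges compactly to $\Phi_t^{\sigma,Y}$ for each $t\ge0$.
\end{proposition}

\begin{lem}[product formula]\label{product}
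Let $\sigma\ge0$ and $Y\in\cV$. Let $\Psi_\delta$, $\delta>0$, be maps such that:

i) for each ball $B$ and all small $\delta$, the map $\Psi_\delta$ is defined on $B$ and has there a Lipschitz constant at most $1+C_B\delta$;

ii) $\Psi_\delta(u)=U_{\sigma\delta}u+\delta Y(u)+o(\delta)$ uniformly on compact sets.

\noindent Then $(\Psi_{t/n})^n$ converges compactly to $\Phi^{\sigma,Y}_t$ for each $t>0$.
\end{lem}

By \eqref{duhamel}, the flow $\Phi_\delta^{\sigma,Y}$ itself has properties i) and ii). Both statements are of a standard type. Their proofs are given in the Appendix.

\section{Extension of the control system}\label{ext}

Throughout this Section the profiles form a saturating family and $\phi_1$ has no zeros. Our aim is Proposition~\ref{finite}, by which every Hamiltonian flow on finitely many modes can be approximated in arbitrarily short time.

\subsection{Realizable maps and rules of extension}

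\begin{definition}
Let $\tau\ge0$. A continuous map $F$ from a subset of $H$ to $H$ belongs to the class $\cR(\tau)$ if, for each compact $X\subset\dom F$ and each $\eps>0$, there is a control $v$ of duration $t$ such that
$$|t-\tau|<\eps,\qquad X\subset\dom E_v,\qquad\sup_X\|E_v-F\|<\eps .$$
\end{definition}

\begin{lem}\label{calculus}
i) If $F\in\cR(\tau)$ and $G\in\cR(\tau')$, then $G\circ F\in\cR(\tau+\tau')$.

ii) If $F_n\in\cR(\tau_n)$ converge compactly to a continuous map $F$ and $\tau_n\to\tau$, then $F\in\cR(\tau)$.
\end{lem}

\begin{proof}
For i), let $X\subset\dom(G\circ F)$ be compact. First choose a control $w$ which approximates $G$ within $\eps$ on the compact set $F(X)$. The map $E_w$ is continuous on an open set containing $F(X)$. Hence there is $\delta\in(0,\eps)$ such that $E_w(y')$ is defined and $\eps$-close to $E_w(y)$ whenever $y\in F(X)$ and $\|y'-y\|<\delta$. Now approximate $F$ within $\delta$ on $X$ and concatenate the two controls. Assertion ii) follows directly from the definition.
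\end{proof}

Let $\cC$ be the set of pairs $(\sigma,Y)\in[0,\infty)\times\cV$ such that $\Phi_t^{\sigma,Y}\in\cR(\sigma t)$ for all $t\ge0$. Put
$$
\fL=\{Y\in\cV:\ (0,Y)\in\cC,\ (0,-Y)\in\cC\},
$$
and let $\cE$ be the set of functions $\eta\in C^\infty(\T^d)$ which belong to $\fL$ as constant fields.

\begin{proposition}[rules of extension]\label{rules}
i) $\cC$ is a convex cone, closed under limits of sequences in $[0,\infty)\times\cV$.

ii) $\fL$ is a real Lie algebra, closed under limits of sequences in $\cV$.

iii) If $(\sigma,Y)\in\cC$ and $\eta\in\cE$, then $(\sigma,\,Y(\cdot+\eta)+i\sigma\Delta\eta)\in\cC$.

iv) $(1,N)\in\cC$, and $i\phi_j\in\cE$ for all $j$.
\end{proposition}

\begin{proof}
i) Multiplication by a positive number is a change of the time scale. Closedness follows from Proposition~\ref{cont} and Lemma~\ref{calculus}. Given two pairs in $\cC$, put $\Psi_\delta=\Phi_\delta^{\sigma_1,Y_1}\circ\Phi_\delta^{\sigma_2,Y_2}$. This map lies in $\cR((\sigma_1+\sigma_2)\delta)$. By \eqref{duhamel} and the strong continuity of $U_t$, it satisfies the hypotheses of Lemma~\ref{product} for the pair $(\sigma_1+\sigma_2,Y_1+Y_2)$. By Lemma~\ref{calculus} this pair lies in $\cC$.

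ii) In view of i), only the bracket has to be treated. For $Y_1,Y_2\in\fL$ the map
$$
\Psi_\delta=\Phi^{0,-Y_2}_{\sqrt\delta}\circ\Phi^{0,-Y_1}_{\sqrt\delta}\circ\Phi^{0,Y_2}_{\sqrt\delta}\circ\Phi^{0,Y_1}_{\sqrt\delta}
$$
lies in $\cR(0)$. Its factors are flows of smooth ordinary differential equations in $H$. Taylor's formula gives $\Psi_\delta=I+\delta[Y_1,Y_2]+O(\delta^{3/2})$ in the $C^1$-norm on each ball. So Lemma~\ref{product} yields $(0,[Y_1,Y_2])\in\cC$. Exchanging $Y_1$ and $Y_2$ gives the opposite sign.

iii) The flow of the new pair is $u\mapsto\Phi_t^{\sigma,Y}(u+\eta)-\eta$, and the translations by $\pm\eta$ lie in $\cR(0)$.

iv) Constant controls give $(1,N+i\lambda\phi_j)\in\cC$ for all $\lambda\in\R$. Divide by $|\lambda|$ and let $\lambda\to\pm\infty$.
\end{proof}

Put $(u,w)=\re\int u\bar w\,dx$. A {\it Hamiltonian} is a smooth function $h:H\to\R$ such that $dh(u)w=(\nabla h(u),w)$ for some $\nabla h\in\cV$. We set
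$$
\vec h=-i\nabla h,\qquad\{h,g\}=dg(\vec h).
$$
By the symmetry of second derivatives, $\{h,g\}$ is a Hamiltonian with vector field $[\vec h,\vec g]$. Hence the vector space $\fH=\{h:\ \vec h\in\fL\}$ is stable under the Poisson bracket $\{\cdot,\cdot\}$.

\subsection{Pointwise Hamiltonians and constant fields}

\begin{lem}\label{pointwise}
Let $\omega$ be a smooth function with $|\omega|\equiv1$ and $\C\omega\subset\cE$. Write $u=\omega(p+iq)$ with $p,q$ real. Then $\int g(p,q)\,dx\in\fH$ for every real polynomial $g$. In particular $N\in\fL$.
\end{lem}

\begin{proof}
We identify $g$ with the Hamiltonian $\int g\,dx$. Its flow is given by $\dot p=g_q$, $\dot q=-g_p$, and $\{h,g\}=g_ph_q-g_qh_p$. By assumption $\fH$ contains all polynomials of degree at most one.

Put $z=p+iq$. Then $N=\vec G$, where $G(z)=\frac12\int_0^{|z|^2}f(r)\,dr$ has the leading term $G_0(z)=\kappa|z|^{2m+2}/(2m+2)$. Let $b\in\C$, $|b|=1$, and $\lambda>0$. Rule iii) gives
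\begin{equation}\label{shifted}
\bigl(1,\ N(\cdot+\lambda b\omega)+i\lambda b\Delta\omega\bigr)\in\cC .
\end{equation}
The field $N(\cdot+\lambda b\omega)$ has the Hamiltonian $G(z+\lambda b)$. As $\lambda\to\infty$, its homogeneous part of degree $j$ in $(p,q)$, divided by $\lambda^{2m+2-j}$, tends to the part of degree $j$ of $G_0(z+b)$.

{\it Degree two.} By rule i) we may remove the linear part of this Hamiltonian from \eqref{shifted}, divide by $\lambda^{2m}$ and pass to the limit. We get $(0,\vec g_b)\in\cC$, where
$$
g_b=\kappa\Bigl(\tfrac12|z|^2+m\,(\re z\bar b)^2\Bigr).
$$
The flow of $g_b+g_{ib}=\kappa(m+1)|z|^2$ is periodic, so each of its backward maps is also a forward map. Hence $|z|^2\in\fH$. The identity $-g_b=g_{ib}-\kappa(m+1)|z|^2$ now gives $g_b\in\fH$. The functions $(\re z\bar b)^2$ span the quadratic forms, so all of these lie in $\fH$.

{\it Degree three.} Take $b=\pm1$ in \eqref{shifted}. Remove the parts of the Hamiltonian of degree at most two, divide by $\lambda^{2m-1}$ and pass to the limit. We obtain the pairs $(0,\pm(\vec g_*+\xi))$. Here $g_*$ is the cubic part of $G_0(z+1)$, and the constant field $\xi$ equals $i\Delta\omega$ if $m=1$ and $0$ otherwise. Thus $\vec g_*+\xi\in\fL$.

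The field $A$ of $q^2/2$ is linear and $A^2=0$, so two brackets with $A$ annihilate $\xi$. On the other hand $\{q^2/2,g\}=qg_p$, and the coefficient of $p^3$ in $g_*$ is $\frac{\kappa}{2m+2}\binom{2m+2}{3}\neq0$. Three brackets with $A$ therefore give $q^3\in\fH$.

{\it Higher degrees.} Brackets with quadratic forms include the operators $p\partial_q$ and $q\partial_p$. These generate all forms of degree $n$ from either $q^n$ or $p^n$. So $\fH$ contains the cubic forms, and $\{p^2q,p^n\}=np^{n+1}$ completes the induction.
\end{proof}

\begin{lem}\label{constants}
$(1,0)\in\cC$ and $\cE=C^\infty(\T^d)$.
\end{lem}

\begin{proof}
The set $\cE$ is a real vector space and contains every smooth function in its $H$-closure. Let $N_0(u)=-i\kappa|u|^{2m}u$ and $\eta\in\cE$. Apply rule iii) to $(1,N)$ and $\pm\lambda\eta$, divide by $\lambda^{2m+1}$ and let $\lambda\to\infty$. This gives $N_0(\eta)\in\cE$.

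Put $\psi=i\phi_1\in\cE$ and $r=|\psi|^2>0$. For $\eta\in\cE$, the function $N_0(\psi+t\eta)$ is a polynomial in $t\in\R$ with values in $\cE$. So its derivative $N_0'(\psi)\eta$ at $t=0$ lies in $\cE$. For $\eta=g\psi$ this derivative equals
$$
-i\kappa r^m\bigl((m+1)g+m\bar g\bigr)\psi .
$$
By induction, $r^{2jm}\psi$ and $ir^{(2j+1)m}\psi$ lie in $\cE$ for all $j\ge0$. The range of $r$ is a compact interval in $(0,\infty)$. Near it, real polynomials in $r^{2m}$ approximate $r^{-1/2}$ and $r^{-m-1/2}$ together with any finite number of derivatives. Hence $\C\omega\subset\cE$ for $\omega=\psi/|\psi|$.

By Lemma~\ref{pointwise}, the fields $iu$, $i|u|^2u$ and $N$ lie in $\fL$. Brackets with $iu$ show that $\cE$ is a complex space, so it contains all the $\phi_j$. Bracketing $i|u|^2u$ successively with $\eta_1,\eta_2,\eta_3\in\cE$ gives
$$
\bar\eta_1\eta_2\eta_3+\eta_1\bar\eta_2\eta_3+\eta_1\eta_2\bar\eta_3\in\cE .
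$$
Comparing with the same expression for $\eta_1,i\eta_2,\eta_3$, we find $\eta_1\bar\eta_2\eta_3\in\cE$.

Finally $(1,0)=(1,N)+(0,-N)\in\cC$. For $\eta\in\cE$, rule iii) then gives $(1,\pm i\lambda\Delta\eta)\in\cC$. Dividing by $\lambda\to\infty$, we get $\Delta\eta\in\cE$. Therefore $\cE$ contains $\cS$, which is dense in $H$.
\end{proof}

From now on we write $u=p+iq$, that is, we take $\omega=1$.

\begin{corollary}\label{local}
i) Let $\varphi,r$ be smooth real functions on $\T^d$ with $r>0$, and let $\alpha\in\R$. The following maps lie in $\cR(0)$:
$$
u\mapsto e^{i\varphi}u,\qquad\Sigma_r:u\mapsto rp+ir^{-1}q,\qquad Q_\alpha:u\mapsto u\cosh\alpha+i\bar u\sinh\alpha .
$$

ii) Let $W(t,x)$ be smooth and real. The propagator of $i\partial_tu+\Delta u=Wu$ over $[0,\tau]$ lies in $\cR(\tau)$.
\end{corollary}

\begin{proof}
The bracket of the constant field $\varphi$ with the field of $\int g\,dx$ is the field of $\int\varphi g_p\,dx$. By Lemmas~\ref{pointwise} and~\ref{constants}, it follows that $\int\varphi g\,dx\in\fH$ for every real polynomial $g$. The maps in i) are flow maps of such Hamiltonians, with $g=p^2+q^2$, $g=pq$ and $g=q^2-p^2$ respectively.

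If $W$ does not depend on $t$, then $(1,-iWu)=(1,0)+(0,-iWu)\in\cC$. A general $W$ is a limit in $L^\infty([0,\tau],H)$ of smooth potentials which are piecewise constant in $t$. The corresponding propagators converge in norm by the Gronwall inequality, and Lemma~\ref{calculus} applies.
\end{proof}

\subsection{Acceleration of the linear evolution}

\begin{proposition}\label{speed}
For each $M>1$ there is a unitary operator $Z$ in $L^2(\T^d,\C)$ with the following properties. It commutes with complex conjugation, it restricts to an automorphism of $H$, the function $Z1$ is smooth and positive, and
$$
ZU_tZ^{-1}\in\cR(t/M)\qquad\text{for all }t>0 .
$$
\end{proposition}

The proof uses the self-adjoint operators in $L^2(\T)$
$$
A_c=DaD+cD,\qquad D=-i\partial,\qquad a(y)=1+\beta\cos y,\quad0<\beta<1,
$$
and the following lemma, which is proved in the Appendix.

\begin{lem}[averaging with uniform Sobolev bounds]\label{bound}
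Fix $\beta\in(0,1)$ and an even integer $l\ge2$. There are $C,c_0$ such that
\begin{equation}\label{uniform}
\|e^{-itA_c}\|_{H^l(\T)\to H^l(\T)}\le C(1+t)\qquad(t\ge0,\ c\ge c_0).
\end{equation}
For fixed $t\ge0$ and $k\in\Z$, we have $e^{-itA_c}e_k-e^{-it(k^2+ck)}e_k\to0$ in $H^l(\T)$ as $c\to\infty$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{speed}]
Suppose first that $d=1$. The mean of $a^{-1/2}$ depends continuously on $\beta$, equals $1$ at $\beta=0$, and tends to infinity as $\beta\to1$. Choose $\beta$ so that this mean is $\sqrt M$. Then
$$x=M^{-1/2}\int_0^ya(y')^{-1/2}dy'$$
defines a diffeomorphism of the circle. Let $y=\chi(x)$ be its inverse, and put
$$
Zw=(\chi')^{1/2}\,w\circ\chi,\qquad\rho=1/\chi' .
$$
This $Z$ is unitary and has the first three properties claimed.

A direct computation gives $ZDZ^{-1}=\frac12(\rho D+D\rho)$. The operator $MZ(DaD)Z^{-1}$ is symmetric and preserves real functions. Its leading term is $D^2$, because $(\chi')^2=M\,a\circ\chi$. So it equals $D^2+W_0$ for a smooth real function $W_0$. With $\gamma=Mc/2$ we obtain
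$$
MZA_cZ^{-1}=(D+\gamma\rho)^2+W_0-\gamma^2\rho^2 .
$$
Write $\rho=\rho_0+\vartheta'$, where $\rho_0>0$ is a constant and $\vartheta$ is real and periodic. Then
$$
B_c:=e^{i\gamma\vartheta}\,MZA_cZ^{-1}\,e^{-i\gamma\vartheta}=D^2+2\gamma\rho_0D+W,\qquad W=W_0+\gamma^2(\rho_0^2-\rho^2).
$$
If $i\partial_\tau w=B_cw$, then $u(\tau,x)=w(\tau,x+2\gamma\rho_0\tau)$ solves
\begin{equation}\label{travel}
i\partial_\tau u+\partial_x^2u=W(x+2\gamma\rho_0\tau)\,u .
\end{equation}

Fix $t>0$ and take $c=2\pi n/(\rho_0t)$ with $n\in\mathbb N$. At time $\tau=t/M$ the shift $2\gamma\rho_0\tau$ equals $2\pi n$. Hence $e^{-i(t/M)B_c}$ is the propagator of \eqref{travel} over $[0,t/M]$. By Corollary~\ref{local},
\begin{equation}\label{fast}
Ze^{-itA_c}Z^{-1}=e^{-i\gamma\vartheta}e^{-i(t/M)B_c}e^{i\gamma\vartheta}\in\cR(t/M).
\end{equation}

For general $d$, take the $d$-th tensor powers of $Z$ and of $e^{-itA_c}$. Then \eqref{fast} holds with the phase $\gamma\sum_j\vartheta(x_j)$ and the potential $\sum_jW(x_j+2\gamma\rho_0\tau)$.

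Let $n\to\infty$ along a sequence for which $\operatorname{dist}(n/\rho_0,\Z)\to0$, so that $e^{itc}\to1$. Fix an even $l\ge s$. By Lemma~\ref{bound}, $(e^{-itA_c})^{\otimes d}e_k\to U_te_k$ in $H$ for every $k\in\Z^d$. Each factor $e^{-itA_c}$ is unitary in $L^2$ and commutes with the derivatives in the other variables. So by \eqref{uniform} the tensor powers are uniformly bounded in $H^l(\T^d)$, and by interpolation in $H$. Therefore they converge compactly to $U_t$, and Lemma~\ref{calculus} finishes the proof.
\end{proof}

\subsection{Hamiltonians of finitely many modes}

For a smooth function $\eta$ put $\ell_\eta(u)=(u,\eta)$. The field of $\ell_\eta$ is the constant $-i\eta$, so $\ell_\eta\in\fH$.

\begin{lem}\label{square}
$\ell_\eta^2\in\fH$ for each smooth $\eta$.
\end{lem}

\begin{proof}
Since $\ell_\eta(i\eta)=0$, the flow of $-\ell_\eta^2/2$ is
$$S_\eta^\theta(u)=u+i\theta\,\ell_\eta(u)\,\eta,\qquad\theta\in\R .$$
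We have to show that $S^\theta_\eta\in\cR(0)$.

Fix $M$ and $Z$ as in Proposition~\ref{speed}. For $n\in\mathbb N$ put $t_j=2\pi j/n$. Since $U_{2\pi}=I$,
$$
K_\alpha:=(U_{2\pi/n}Q_{\alpha/n})^n=(U_{-t_{n-1}}Q_{\alpha/n}U_{t_{n-1}})\cdots(U_{-t_0}Q_{\alpha/n}U_{t_0}).
$$
We have $\overline{U_tu}=U_{-t}\bar u$. Thus, in operator norm as $\alpha\to0$,
$$
K_\alpha u=u+i\alpha P_n\bar u+O(\alpha^2)u,\qquad P_n=\frac1n\sum_{j=0}^{n-1}U_{-2t_j}.
$$
Here $P_n$ is the projection onto the modes $k$ for which $n$ divides $2|k|^2$, and it preserves real functions. In the variables $(p,q)$, for a constant $r\ge1$, we get
$$
\Sigma_r^{-1}K_\alpha\Sigma_r(p,q)=\bigl(p+\alpha r^{-2}P_nq,\ q+\alpha r^2P_np\bigr)+O(r^2\alpha^2)(p,q).
$$
Take $\alpha=\theta r^{-2}$ and let $r\to\infty$. The limit in norm is $(p,q)\mapsto(p,q+\theta P_np)$. Next let $n\to\infty$. The projections $P_n$ converge strongly, hence compactly, to $p\mapsto\int p\,dx$. So the iterated limit is $S_1^\theta$.

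The operator $Z$ commutes with $Q_\alpha$, and with $\Sigma_r$ for constant $r$. By Proposition~\ref{speed} and Corollary~\ref{local}, the map $Z\Sigma_r^{-1}K_\alpha\Sigma_rZ^{-1}$ lies in $\cR(2\pi/M)$. Passing to the two limits and using that $Z$ is unitary, we get
$$
ZS_1^\theta Z^{-1}=S^\theta_\zeta\in\cR(2\pi/M),\qquad\zeta=Z1>0 .
$$

Now let $\re\eta>0$ everywhere. Write $\eta=re^{i\varphi}\zeta$ with smooth real $\varphi$ and $r>0$, and put $G(u)=\Sigma_r(e^{-i\varphi}u)$. Then $\ell_\zeta\circ G=\ell_\eta$ and $G^{-1}(i\zeta)=i\eta$. Hence $S_\eta^\theta=G^{-1}S_\zeta^\theta G\in\cR(2\pi/M)$. The map $S^\theta_\eta$ does not depend on $M$, so it lies in $\cR(0)$.

For an arbitrary $\eta$, take a constant $\lambda>\max|\eta|$ and use the identity $2\ell_\eta^2=\ell_{\lambda+\eta}^2+\ell_{\lambda-\eta}^2-2\ell_\lambda^2$.
\end{proof}

\begin{proposition}\label{finite}
Every smooth real function of finitely many Fourier coefficients belongs to $\fH$.
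\end{proposition}

\begin{proof}
Let $\eta\ne0$ be smooth. We have $\{\ell_\eta^2/2,g\}=-\ell_\eta\,dg(i\eta)$, and $\ell_\eta$ is constant in the direction $i\eta$. Applied four times to $g=\int|u|^4dx\in\fH$, this operation gives $24\,\ell_\eta^4\int|\eta|^4dx$. Thus $\ell_\eta^4\in\fH$. Furthermore,
$$
\{\ell_{i\eta},\ell_\eta^n\}=n\|\eta\|_0^2\,\ell_\eta^{n-1},\qquad
\{\ell_\eta^2\ell_{i\eta},\ell_\eta^n\}=n\|\eta\|_0^2\,\ell_\eta^{n+1}.
$$
The first identity gives $\ell_\eta^3\in\fH$ for all $\eta$. By polarization $\ell_\eta^2\ell_{i\eta}\in\fH$. The second identity then gives $\ell_\eta^n\in\fH$ for all $n$.

On a finite-dimensional real space, the powers of linear forms span the polynomials, and the polynomials approximate any smooth function in $C^1$ on compact sets. It remains to use the closedness of $\fL$.
\end{proof}

\section{Proof of ensemble controllability (Main result 1)}

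In the first three Subsections we keep the hypotheses of Section~\ref{ext}.

\subsection{Approximation of continuous maps}

\begin{proposition}\label{allmaps}
Every continuous map $F:X\to H$ on a compact set $X\subset H$ belongs to $\cR(0)$.
\end{proposition}

\begin{proof}
Fix $\eps>0$. The sets $X$ and $F(X)$ are compact, and Fourier coefficients separate the points of $X$. By the Stone--Weierstrass theorem, there are a projection $P$ onto a finite set $\Gamma$ of modes and a real-polynomial map $\tilde F:PH\to PH$ such that
\begin{equation}\label{reduce}
\|u-Pu\|<\eps,\qquad\|F(u)-\tilde F(Pu)\|<\eps\qquad(u\in X).
\end{equation}
Let $\eta_1,\dots,\eta_n$ be a real basis of $PH$, orthonormal for $(\cdot,\cdot)$. We identify $Pu$ with the vector $z\in\R^n$ given by $z_j=\ell_{\eta_j}(u)$. Choose $R$ such that $|z_j|\le R-1$ on $X$, and then $\theta>0$ such that $2R\theta\sqrt n<\eps$. Choose a smooth map $g:\R^n\to PH$ such that
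$$
g(I_1,\dots,I_n)=\tilde F(y)-y,\qquad y_j=\theta^{-1}\sqrt{I_j}-R,
$$
whenever all $I_j\ge\theta^2/4$.

With these objects fixed, take distinct modes $k_1,\dots,k_n\notin\Gamma$ and put $w_j=\langle k_j\rangle^su_{k_j}$. Below, $o(1)$ refers to the limit $\min_j|k_j|\to\infty$ and is uniform over the initial states in $X$. By compactness, $w_j=o(1)$ on $X$.

The first Hamiltonian is
$$
h_1=\theta\sum_{j}\langle k_j\rangle^{-2s}(z_j+R)\im w_j .
$$
Its equations are affine:
$$
\dot w_j=\theta(z_j+R),\qquad\frac{d}{dt}Pu=-i\theta\sum_j\langle k_j\rangle^{-2s}(\im w_j)\,\eta_j .
$$
The quantities $\im w_j$ are conserved, so they remain $o(1)$. The time-one map therefore sends $(z,w)$ to $(z',w')$, where
$$
z'=z+o(1),\qquad w'_j=\theta(z_j+R)+o(1).
$$

The second Hamiltonian is
$$
h_2=\bigl(u,\ i\,g(|w_1|^2,\dots,|w_n|^2)\bigr).
$$
It depends on $w_j$ only through $|w_j|^2$. Hence its flow rotates each $w_j$ and conserves $|w_j|$, while $\frac d{dt}Pu=g(|w_1|^2,\dots,|w_n|^2)$. In particular the flow is complete. Since $\theta\le\theta(z_j+R)\le2R\theta$, its time-one map sends $(z',w')$ to $(z'',w'')$, where
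$$
z''=z'+\tilde F(z)-z+o(1)=\tilde F(z)+o(1),\qquad|w_j''|\le2R\theta+o(1).
$$

Neither flow moves the remaining modes, whose total norm is less than $\eps$. By \eqref{reduce}, the composition of the two time-one maps differs from $F$ on $X$ by at most $3\eps+o(1)$. By Proposition~\ref{finite} this composition lies in $\cR(0)$. Since $\eps$ is arbitrary, $F\in\cR(0)$.
\end{proof}

\begin{corollary}\label{exacttime}
Let $X,F$ be as above and $T,\eps>0$. There is a control $v$ of duration exactly $T$ such that $X\subset\dom E_v$ and $\sup_X\|E_v-F\|<\eps$.
\end{corollary}

\begin{proof}
By the compactness of $F(X)$, there is a positive $\delta<\min(T,\eps)/2$ with the following property. On the $\delta$-neighbourhood of $F(X)$, the uncontrolled flow exists for times up to $2\delta$ and moves points by less than $\eps/2$.

Since $(1,0)\in\cC$, Proposition~\ref{allmaps} gives $F=U_{T-\delta}\circ(U_{\delta-T}\circ F)\in\cR(T-\delta)$. So $F$ is approximated within $\delta$ by a control whose duration lies in $(T-2\delta,T)$. Extend this control by zero.
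\end{proof}

\subsection{Continuous families of controls}

\begin{lem}\label{families}
Let $X\subset H$ and $B\subset\R^n$ be compact, let $G:X\times B\to H$ be continuous, and let $T,\eps>0$. There are controls $v^b$, $b\in B$, of duration $T$ such that the map $(u,b)\mapsto E_{v^b}(u)$ is defined and continuous on $X\times B$ and differs from $G$ by less than $\eps$.
\end{lem}

\begin{proof}
Let $J$ be a real-linear isometry of $H$ onto the real orthogonal complement of $i\phi_1$. Define
$$
\Lambda_0(u,b)=u,\qquad\Lambda_j(u,b)=J\Lambda_{j-1}(u,b)+ib_j\phi_1\quad(1\le j\le n).
$$
The map $\Lambda_n$ is continuous and injective. Hence $G=G'\circ\Lambda_n$, where $G'$ is continuous on the compact set $\Lambda_n(X\times B)$.

Put $T'=T/(n+1)$. The control $(-\theta/\delta,0,\dots,0)$ of duration $\delta$ has the end-point map $\Phi_1^{\delta,\,\delta N+i\theta\phi_1}$. By Proposition~\ref{cont}, as $\delta\to0$ this map tends to $y\mapsto y+i\theta\phi_1$, uniformly for $(y,\theta)$ in any compact set. Fix a small $\delta$, and precede this control by one of duration $T'-\delta$ which approximates $J$ closely enough (Corollary~\ref{exacttime}). In this way $(y,\theta)\mapsto Jy+i\theta\phi_1$ is approximated, to any accuracy and on any compact set, by end-point maps of duration $T'$. These maps are jointly continuous in $(y,\theta)$ on a neighbourhood of that compact set.

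Now choose the $n+1$ pieces of $v^b$ in reverse order, as in the proof of Lemma~\ref{calculus}. The last piece has duration $T'$ and approximates $G'$. Then, for $j=n,\dots,1$, the $j$-th piece approximates $y\mapsto Jy+ib_j\phi_1$ on $\Lambda_{j-1}(X\times B)$. Its accuracy is dictated by the continuity, near the relevant compact sets, of the pieces already chosen.
\end{proof}

\subsection{Exactness in finite-dimensional projections}

We can now prove \eqref{goal}. Let $X_0=\{u^1,\dots,u^l\}$. Choose continuous functions $\chi_j:X\to[0,1]$ with disjoint supports and $\chi_j(u^j)=1$. Let $B$ be the product of $l$ copies of the closed ball of radius $\eps/2$ about $0$ in $\Pi H$. Apply Lemma~\ref{families}, with accuracy $\eps/(2+2\|\Pi\|)$, to the map
$$
G(u,b)=F(u)+\sum_{j=1}^l\chi_j(u)\,b^j,\qquad b=(b^1,\dots,b^l)\in B .
$$
Put $r^j(b)=E_{v^b}(u^j)-F(u^j)-b^j$. The map $b\mapsto(-\Pi r^j(b))_{j\le l}$ is continuous and sends $B$ into itself. By Brouwer's theorem it has a fixed point $b$. For this $b$ we have $\Pi E_{v^b}(u^j)=\Pi F(u^j)$ for all $j$, and $\sup_X\|E_{v^b}-F\|<\eps$. This proves part i) of Main result~\ref{main1}.

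\subsection{Necessity of saturation}

Suppose that the profiles are trigonometric polynomials. Then so are all elements of $\cS$. Since $\cS$ is stable under $\Delta$, it contains the projections of each of its elements onto the eigenspaces of $\Delta$. Hence it is stable under $U_t$. The closure $\overline{\cS}$ is therefore stable under $U_t$ and $N$, and it contains the values of $iV$. The equation can thus be solved in $\overline{\cS}$, and by uniqueness the trajectories issued from $0$ stay there. This proves part ii). $\Box$

\section{Proof of the obstruction for noncompact ensembles (Main result 2)}

Fix $s'\in(d/2,s)$. The sequence $u_n^0$ is bounded in $H$ and converges to $u(0)$ in $H^{s'}$. By the local theory in $H^{s'}$, for large $n$ the solutions $u_n$ exist in $C([0,T],H^{s'})$ and converge there to $u$. In particular they are bounded in $L^\infty$. By \eqref{tame} and the Gronwall inequality, they exist and are bounded in $C([0,T],H)$. By interpolation, $z=u_n-u$ tends to zero in $C([0,T],H^{\sigma})$ for every $\sigma<s$. We omit the index $n$ on $z$.

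The difference satisfies
$$
\dot z=i\Delta z-ig_1z-ig_2\bar z+\varrho ,
$$
where $g_1=f(|u|^2)+f'(|u|^2)|u|^2$ is real and $g_2=f'(|u|^2)u^2$. Each term of $\varrho$ contains at least two factors $z$ or $\bar z$. So $\varrho\to0$ in $C([0,T],H)$ by \eqref{tame}. The functions $\zeta=U_{-t}z$ are bounded in $C^1([0,T],H)$. Let $\langle\cdot,\cdot\rangle_s$ be the Hermitian product of $H$. Then
\begin{equation}\label{energy}
\|z(T)\|^2-\|z(0)\|^2=2\im\int_0^T\langle g_1z+g_2\bar z,\,z\rangle_s\,dt+o(1).
\end{equation}
The integral is continuous in $g_1,g_2\in C([0,T],H)$, uniformly in $n$. Hence it suffices to show that its imaginary part tends to zero when $g_1,g_2$ are trigonometric polynomials with coefficients in $C^1[0,T]$ and $g_1$ is real.

For such $g_1$, the commutator $[(1-\Delta)^{s/2},g_1]$ is bounded from $H^{s-1}$ to $L^2$. Therefore
$$|\im\langle g_1z,z\rangle_s|\le C\|z\|_{H^{s-1}}\|z\|\to0$$
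uniformly in $t$. A term $\alpha(t)e_j$ of $g_2$ contributes
$$
\sum_k\langle k\rangle^{2s}\int_0^T\alpha(t)\,e^{it(|k|^2+|j-k|^2)}\,\overline{\zeta_{j-k}\zeta_k}\,dt .
$$
The summand with $k=0$ tends to zero. In the other summands we integrate by parts, which gains a factor $O(\langle k\rangle^{-2})$. Since $\langle j-k\rangle$ is comparable to $\langle k\rangle$ for fixed $j$, their sum is bounded by
$$
C\sup_{t}\bigl(\|\zeta\|+\|\dot\zeta\|\bigr)\|\zeta\|_{H^{s-2}}\to0 .
$$
So the left-hand side of \eqref{energy} tends to zero, and \eqref{isom} follows.

Now let $X$ be bounded, weakly closed and not compact. It contains a sequence $u_n^0$ which converges weakly to some $u^0\in X$ and satisfies $\|u_n^0-u^0\|\ge r$ for some $r>0$. By \eqref{isom}, the image of $X$ under any solution map defined on all of $X$ has diameter at least $r$. $\Box$

\section{Saturating families of profiles}

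\begin{proposition}\label{satur}
Let the profiles be trigonometric polynomials, not all zero, and let $\cK$ be the set of all frequencies which occur in them.

i) If the family is saturating, then $\cK-\cK$ generates $\Z^d$. In particular $\cK$ has at least $d+1$ elements.

ii) Suppose that $\cK-\cK$ generates $\Z^d$, and that within each profile the frequencies have pairwise distinct lengths. Then the family is saturating.
\end{proposition}

\begin{proof}
Fix $k_0\in\cK$, and let $\Lambda$ be the group generated by $\cK-\cK$. The span of the $e_k$ with $k\in k_0+\Lambda$ contains the profiles and is stable under both operations defining $\cS$. So saturation forces $\Lambda=\Z^d$. The group $\Lambda$ is generated by the vectors $k-k_0$ with $k\in\cK\setminus\{k_0\}$, and i) follows.

Under the hypothesis of ii), polynomials in $\Delta$ separate the terms of each profile. Hence $e_k\in\cS$ for all $k\in\cK$. Since $e_{k_1}\bar e_{k_2}e_{k_3}=e_{k_1-k_2+k_3}$, the set $\{k:e_k\in\cS\}$ is stable under translations by elements of $\cK-\cK$. It is therefore all of $\Z^d$.
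\end{proof}

\begin{proof}[Proof of Corollary~\ref{minimal}]
The profile in \eqref{onecontrol} has modulus at least $1$. Its frequencies have the squared lengths $0,1,\dots,d$, and the nonzero ones form a basis of $\Z^d$. In part ii) each profile has a single frequency and no zeros. All three assertions now follow from Proposition~\ref{satur} and Main result~\ref{main1}.
\end{proof}

\section{Appendix: remaining proofs}

\subsection{Proof of Proposition~\ref{cont}}

Let $X\subset\dom\Phi_t^{\sigma,Y}$ be compact. Let $X'$ be the compact set swept out by the trajectories issued from $X$ during $[0,t]$. Take a ball $B$ containing the $1$-neighbourhood of $X'$, and let $C$ be a Lipschitz constant of $Y$ on $B$.

Let $u$ and $u_n$ be the trajectories of the two flows issued from the same point of $X$. As long as $u_n$ stays in $B$, formula \eqref{duhamel} gives
$$
\|u_n(\tau)-u(\tau)\|\le\eps_n+C\int_0^\tau\|u_n-u\|\,d\tau',
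$$
where
$$
\eps_n=t\sup_B\|Y_n-Y\|+(1+t)\sup_{\tau\le t}\ \sup_{w\in X\cup Y(X')}\|(U_{\sigma_n\tau}-U_{\sigma\tau})w\| .
$$
By strong continuity and compactness, $\eps_n\to0$. The Gronwall inequality gives $\|u_n-u\|\le\eps_ne^{Ct}$. For large $n$ this keeps $u_n$ inside $B$ on all of $[0,t]$. $\Box$

\subsection{Proof of Lemma~\ref{product}}

Take $X,X',B$ as above and put $\delta=t/n$. Both $\Psi_\delta$ and $\Phi^{\sigma,Y}_\delta$ satisfy ii), so they differ on $X'$ by at most $\delta\eps_n$, where $\eps_n\to0$. For $u\in X$ let $r_j=\|\Psi_\delta^j(u)-\Phi^{\sigma,Y}_{j\delta}(u)\|$. As long as $r_j<1$, property i) gives
$$r_{j+1}\le(1+C_B\delta)r_j+\delta\eps_n .$$
For large $n$ it follows by induction that $r_j\le te^{C_Bt}\eps_n<1$ for all $j\le n$. $\Box$

\subsection{Proof of Lemma~\ref{bound}}

Constants may depend on $\beta$ and $l$, but not on $c$ or $t$. In the Fourier basis the operator is tridiagonal:
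\begin{equation}\label{jacobi}
A_ce_k=(k^2+ck)e_k+\frac\beta2\,k\bigl((k+1)e_{k+1}+(k-1)e_{k-1}\bigr).
\end{equation}

{\it Step 1: a norm adapted to high frequencies.} For $c\ge1$ put $\|w\|_{l,c}=\|D^lw\|_0+c^l\|w\|_0$. We have
$$A_c^{l/2}=a^{l/2}D^l+\sum_{j<l}\alpha_j(y,c)D^j,\qquad|\alpha_j|\le Cc^{l-j}.$$
Also $a\ge1-\beta$, and $c^{l-j}\|D^jw\|_0\le\delta\|D^lw\|_0+C_\delta c^l\|w\|_0$ for $j<l$ and any $\delta>0$. Hence $\|w\|_{l,c}$ is equivalent, uniformly in $c$, to the conserved quantity $\|A_c^{l/2}w\|_0+c^l\|w\|_0$. This gives
\begin{equation}\label{semi}
\|e^{-itA_c}w\|_{l,c}\le C\|w\|_{l,c}.
\end{equation}

Put $L=\lfloor c/8\rfloor$ and $\mu=4^{-l-2}/3$, and let $c$ be large. If the spectrum of $w$ lies in $|k|>\mu L$, then $\|w\|_{l,c}\le C\|w\|_{H^l}$. For such $w$ the required bound follows from \eqref{semi}. It remains to treat data with spectrum in $|k|\le\mu L$.

{\it Step 2: the truncated operator.} Let $P$ be the projection onto the modes $|k|\le L$. On its range consider the self-adjoint operator $\tilde A=PA_cP=cD+PDaD$. Let $J$ be the largest integer with $4^J\le L$. We claim that
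\begin{equation}\label{small}
\|D^jPDaDw\|_0\le\frac c2\,\|D^{j+1}w\|_0\qquad(w=Pw,\ 0\le j\le J).
\end{equation}
Put $g=D^{j+1}w$. By \eqref{jacobi}, for $|n|\le L$ the $n$-th coefficient of $D^jPDaDw$ is
$$
ng_n+\frac\beta2\sum_{k=n\pm1,\ k\ne0}n\,(n/k)^j\,g_k .
$$
If $|k|\ge j$, then $|n|\,|n/k|^j\le L(1+1/|k|)^j\le eL$. If $1\le|k|<j$, then $|n|\,|n/k|^j\le j2^j\le4^j\le L$. So the left-hand side of \eqref{small} is at most $(1+e)L\|g\|_0\le\frac c2\|g\|_0$, as claimed.

By \eqref{small},
$$\frac c2\|D^{j+1}w\|_0\le\|D^j\tilde Aw\|_0\le\frac{3c}2\|D^{j+1}w\|_0 .$$
Iterating, we get $(c/2)^j\|D^jw\|_0\le\|\tilde A^jw\|_0\le(3c/2)^j\|D^jw\|_0$ for $j\le J$. The quantity $\|\tilde A^j\tilde w(t)\|_0$ is conserved along $\tilde w(t)=e^{-it\tilde A}w$. Therefore
\begin{equation}\label{moments}
\|D^j\tilde w(t)\|_0\le3^j\|D^jw\|_0\qquad(0\le j\le J).
\end{equation}

{\it Step 3: the truncation error.} Let the spectrum of $w$ lie in $|k|\le\mu L$. Taking $j=J$ in \eqref{moments} and using $4^{J+1}>L$, we obtain
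$$
|\tilde w_{\pm L}(t)|\le(3\mu)^J\|w\|_0=4^{-J(l+2)}\|w\|_0\le(4/L)^{l+2}\|w\|_0 .
$$
By \eqref{jacobi},
$$
(i\partial_t-A_c)\tilde w=-\frac\beta2L(L+1)\bigl(\tilde w_Le_{L+1}+\tilde w_{-L}e_{-L-1}\bigr).
$$
The norm $\|\cdot\|_{l,c}$ of the right-hand side is at most $Cc^{l+2}L^{-l-2}\|w\|_0\le C\|w\|_0$. Duhamel's formula and \eqref{semi} give
$$\|e^{-itA_c}w-\tilde w(t)\|_{l,c}\le Ct\|w\|_0 .$$
For large $c$ we have $J\ge l$, so $\|\tilde w(t)\|_{H^l}\le C\|w\|_{H^l}$ by \eqref{moments}. This proves \eqref{uniform}.

{\it Step 4: convergence.} For fixed $k$ put
$$
e_k^c=e_k+\frac{\beta k}{2c}\bigl((k-1)e_{k-1}-(k+1)e_{k+1}\bigr).
$$
By \eqref{jacobi}, both $e_k^c-e_k$ and $(A_c-k^2-ck)e_k^c$ are $O(1/c)$ in $H^l$. Duhamel's formula and \eqref{uniform} then show that $e^{-itA_c}e_k-e^{-it(k^2+ck)}e_k=O(1/c)$ in $H^l$ for fixed $t$. $\Box$

\end{document}
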